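# More Help Can Destabilize a Peer-to-Peer System with Unequally Contacted Peers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu and Hajek determined the seed rate needed to stabilize a network of identical peers. They showed that any positive rate suffices if peers stay, on average, for one upload after completing the file. This paper shows where those conclusions stop. Peers arrive without pieces and belong to finitely many classes, which have distinct contact weights and their own upload rates and dwell times. With three classes and a slow fixed seed, the network can be transient even though the one-club test predicts stability and the average peer stays for arbitrarily many extra uploads. The population spirals up through avalanches of growing size. With many classes, stability is not monotone: we construct a stable network that becomes transient when the fixed seed is made faster, when all arrival rates are lowered, or when one class dwells longer. Conversely, an explicit threshold separates transience from stability unless some class that stays for more than one upload lies, in weight, between two that stay for less. The results hold for any number of pieces and any useful piece selection policy.

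## I. Introduction

In a BitTorrent-like network, a file is cut into pieces that peers copy from one another. The network can fall into a condition in which almost every peer belongs to a *one club*, holding every piece except the same one. Zhu and Hajek [1] proved that for identical peers this condition decides stability. Suppose empty peers arrive at rate $\lambda$, make contacts at rate $\mu$, and dwell for mean time $1/\gamma$ after finishing. A fixed seed of rate $U_s>0$ stabilizes the network if $U_s>\lambda(1-\mu/\gamma)$, and fails to do so if the inequality is reversed.

That theorem suggests three principles:

- One extra upload per peer, on average, is enough.
- Stability can be tested by asking whether a one club can grow steadily.
- More help from the seeds never hurts.

The authors of [1] note that their proof must exclude oscillating growth, and they express the hope that their results can be adapted to unequal link speeds and other topologies.

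We show that all three principles can fail when some peers are more likely to be contacted than others. The composition of the one club then changes as the club is served. The missing piece can spread explosively, die out before the club is cleared, and spread again after more peers have gathered. Theorem 1 shows that this cycle can grow without bound with three classes of peers. Theorem 2 shows that the set of stabilizing seed rates need not be an interval. Theorem 3 shows that the one-club test is correct whenever the pattern of classes in Theorem 1 is absent, so three classes is the minimum.

Section II reviews related work, Section III states the results, and Section IV gives examples. Section V outlines the proofs, which occupy Sections VI–VIII. Section IX treats perturbations and Section X concludes. The appendix contains the stochastic estimates.

## II. Related Work

The missing piece syndrome was identified by Hajek and Zhu [2] and, for two pieces, by Norros, Reittu and Eirola [3]. Leskelä, Robert and Simatos [4] studied dwelling peers for a single piece and for pieces collected in a fixed order. The closest work is [1], whose model with empty arrivals is the one-class case of ours.

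Later work largely seeks to cure the syndrome by changing the protocol, for instance by suppressing some transfers [5], [6]. In [7], an approximate queueing model shows that slowing the uploads of one-club peers raises throughput. The harmful uploads there are of common pieces. In Theorem 2 the harmful help supplies the missing piece itself, and the file may consist of a single piece.

Instability through growing oscillations is familiar in multiclass queueing networks [8], [9], and Dumas [10] found such a network with nonmonotone stability conditions. Our passage from a fluid model to the Markov process follows the approach of [9], [11], [12], although we prove the version we need. Our time change is the cumulative infection pressure used for epidemics by Sellke [13]. The balance equation behind (1) resembles the one for overloaded discriminatory processor sharing [14]. The interplay of delayed excitation and inhibition in Section VII also occurs in Hawkes processes with inhibition [15].

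## III. Model and Results

The file has $K\ge1$ pieces, all held by a fixed seed. There are $m$ classes of peers.

- *Arrivals:* Class $i$ peers arrive without pieces, as a Poisson process of rate $\lambda_i>0$.
- *Contacts:* The fixed seed makes contacts at rate $U_s>0$, and each class $i$ peer at rate $\mu_i>0$. The target is drawn from all peers present, with probability proportional to its weight. Class $i$ has weight $w_i$, where $w_1>\dots>w_m>0$. A weight may represent downlink speed or number of connections.
- *Uploads:* If the contacting party has pieces that the target lacks, it uploads one of them. The piece is chosen by any fixed, possibly randomized, rule depending on the two parties and the current state.
- *Departures:* A class $i$ peer with all pieces is a *peer seed*, and leaves at rate $\gamma_i\in(0,\infty]$.

All clocks are independent and exponential. The numbers of peers of each class and collection form a Markov process. Let $N_t$ be the number of peers. The empty state is reachable from every state. We call the network *stable* if the empty state is positive recurrent and $N$ has finite stationary mean.

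Put $\theta_i=\mu_i/\gamma_i$, the mean number of contacts made as a peer seed. Class $i$ is *generous* if $\theta_i>1$ and *stingy* if $\theta_i<1$. Define

$$
L(s)=\sum_i\lambda_i(1-\theta_i)\frac{w_i}{w_i+s},\qquad U^*=\sup_{s\ge0}L(s)\ge 0. \tag{1}
$$

To interpret (1), suppose a one club has $v_it$ members of class $i$ at time $t$, each served at rate $w_i/(st)$. Flow balance gives class $i$ the completion rate $d_i=\lambda_iw_i/(w_i+s)$. The missing piece is supplied at rate $U_s+\sum_i\theta_id_i$, and equating this to $\sum_i d_i$ gives $U_s=L(s)$. So steady growth is impossible if $U_s>U^*$. We call this inequality the *one-club test*. For $m=1$ it is the condition of [1].

The following theorems hold for every $K$ and every piece selection rule.

**Theorem 1.** *Let $m=3$, and fix any $(w_i,\mu_i,\gamma_i)$ for which class 2 is generous and classes 1 and 3 are stingy. There are arrival rates with*

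$$\sum_i\lambda_i\theta_i>\sum_i\lambda_i\qquad\text{and}\qquad U^*=0$$

*such that the network is transient for all sufficiently small $U_s>0$. For such $U_s$, with positive probability, $\liminf N_t/t>0$ and the fraction of peers that are peer seeds has a positive upper limit.*

Thus the population can diverge although no piece stays rare.

**Theorem 2.** *For every $R\ge5$ and $\mu>0$, there is a finite family of classes, all with contact rate $\mu$, with the following properties.*

*(a) The network is transient for every $U_s\in[3,R]$.*

*(b) It is stable for $U_s=1$ and for all sufficiently large $U_s$.*

*(c) With $U_s=1$, it becomes transient if all arrival rates are divided by any $r\in[3,R]$. It also becomes transient if one particular class, whose peers leave on completion, is given a suitable positive mean dwell time.*

**Theorem 3.** *Suppose there are no $i<j<l$ with $j$ generous and both $i$ and $l$ stingy. Then the network is transient if $U_s<U^*$ and stable if $U_s>U^*$.*

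## IV. Three Examples

**Example 1.** Suppose $\theta_1\ge\dots\ge\theta_m$, as when dwell times are equal and faster uploaders have larger weights. Theorem 3 applies. The factors $w_i/(w_i+s)$ decrease in $i$, so for each $s$ there is $p\in[0,1]$ with $L(s)\le pL(0)$. Hence $U^*=\big(\sum_i\lambda_i(1-\theta_i)\big)^+$, and the formula of [1] survives with $\mu/\gamma$ replaced by its average.

**Example 2.** Take $\lambda=(1,1)$, $w=(4,1)$ and $\theta=(0,3)$. The average peer stays for $3/2$ extra uploads, yet $U^*=2-\frac43\sqrt2>0$. Here the rule of one extra upload fails, while the one-club test remains correct.

**Example 3.** For $q>3$, take

$$\lambda=(1,1,1),\qquad \theta=(0,q,0),\qquad w=\big(2q(q-1)-1,\;2q,\;1\big).$$

The average peer stays for $q/3$ extra uploads. If either stingy class is removed, then $U^*=0$, and Theorem 3 gives stability for every $U_s>0$. With both present, $U^*$ is still zero, but Section VI shows that the network is transient for all small $U_s$.

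## V. Outline of the Proofs

Fix a piece $k$. A peer is *young* if it lacks some piece other than $k$. Let $X_i$ count the class $i$ peers without piece $k$, and let $Y_i$ count the class $i$ peer seeds. Then $\hat J=\sum_i\theta_iY_i$ is the mean number of contacts that the present peer seeds will still make.

A large network alternates between long *stalls*, in which peer seeds are few, and brief *avalanches*, in which they are many. To see both on one scale, we use the clock

$$\tau(t)=\int_0^t G_s/W_s\,ds. \tag{2}$$

Here $G$ is the total contact rate of all holders of piece $k$, including the fixed seed, and $W$ is the total weight of all peers. On this clock, a class $i$ one-club peer is served at the constant rate $w_i$.

For $x\in\mathbb R^m$, define

$$f_x(u)=\sum_i(\theta_i-1)w_ix_ie^{-w_iu},\qquad b(x)=f_x(0),\qquad h(x)=f_x'(0).$$

Let $\kappa_-$ and $\kappa_+$ be the least and greatest values of $w_i/\theta_i$ over classes with $\theta_i>0$. Set both to 1 if there is no such class.

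**Definition 1.** A *fluid path* is a locally Lipschitz function $\xi(\tau)=(x(\tau),J(\tau))\in\mathbb R_+^{m+1}$ satisfying, almost everywhere,

$$
x_i'=\lambda_iT'-w_ix_i,\qquad J'=U_sT'+b(x)-\ell,\qquad \kappa_-J\le\ell\le\kappa_+J. \tag{3}
$$

Here $T$ is locally Lipschitz and nondecreasing, $T(0)=0$, and $T$ is constant on every interval on which $J>0$.

The function $T$ represents real time, and $\ell$ represents contacts wasted on peer seeds. Write $|\cdot|$ for the $\ell^1$ norm. Almost everywhere on $\{J=0\}$ we have $U_sT'=-b(x)$, so $T'+|\xi'|\le C|\xi|$. It follows that fluid paths starting in a compact set form a compact family under locally uniform convergence. Positive multiples and time shifts of fluid paths are fluid paths. Also, $J$ cannot leave zero while $b(x)<0$.

**Definition 2.** Let $\mathcal K\subset\mathbb R_+^{m+1}\setminus\{0\}$ be nonempty and closed under positive scaling. It is a *trap* if the following holds for some norm and some $\epsilon,\tau_0>0$. For each $\xi\in\mathcal K$, every fluid path on $[0,\tau_0]$ starting within $\epsilon\|\xi\|$ of $\xi$ visits a point of $\mathcal K$ of norm at least $2\|\xi\|$.

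**Proposition 4.**

*(a) If there is a trap, the network is transient. Suppose in addition that, for some $c>0$, each path in Definition 2 visits a point with $J\ge c|\xi|$. Then the last conclusion of Theorem 1 holds.*

*(b) If every fluid path on $[0,\infty)$ tends to zero, the network is stable.*

The proof is in the appendix. The remaining arguments are deterministic. They use the rule of signs [16, Part V]: a nonzero sum $\sum_ic_ie^{-w_iu}$ has at most as many real zeros, counted with multiplicity, as the sequence $(c_i)$ has sign changes.

## VI. Proof of Transience in Theorem 1

### A. The arrival rates

Suppose $x$ has positive coordinates, $f_x(0)=0$, and $f_x$ is positive somewhere on $(0,\infty)$. Since $f_x(u)<0$ for large $u$, the rule of signs gives exactly one further zero $u_x>0$, and both zeros are simple. Thus

$$h(x)>0,\qquad f_x>0\text{ on }(0,u_x),\qquad f_x<0\text{ on }(u_x,\infty). \tag{4}$$

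We prove the theorem for any $\lambda$ such that, for some finite $u_*$,

$$
f_\lambda(0)=0,\qquad \int_0^\infty f_\lambda(u)\,du>0,\qquad \int_0^{u_*}e^{\kappa_-u}f_\lambda(u)\,du<0. \tag{5}
$$

Example 3 satisfies (5): the middle integral is $q-3$, and $\kappa_-=2>w_3$.

To find such rates in general, put $a_i=\lambda_i(\theta_i-1)$ and first take

$$a=(w_3-w_2,\;w_1-w_3,\;w_2-w_1).$$

These numbers have the required signs. Also $f_\lambda(0)=\sum a_iw_i=0$ and $\int_0^\infty f_\lambda=\sum a_i=0$. So (4) holds, and

$$\int_0^\infty e^{\kappa_-u}f_\lambda(u)\,du<e^{\kappa_-u_\lambda}\int_0^\infty f_\lambda(u)\,du=0,$$

where the left side may be $-\infty$. This gives the third condition in (5). Now subtract $\eta/w_1$ from $a_1$ and add $\eta/w_2$ to $a_2$. For small $\eta>0$, all of (5) holds.

The middle condition in (5) says that $\sum\lambda_i\theta_i>\sum\lambda_i$. By (4),

$$L(s)=-\int_0^\infty e^{-su}f_\lambda(u)\,du\le-e^{-su_\lambda}\int_0^\infty f_\lambda(u)\,du<0,$$

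so $U^*=0$.

### B. An avalanche leaves a stingy remainder

**Lemma 5.** *There are $\delta,d>0$, not depending on $U_s$, with the following property. Suppose a fluid path starts at $(y,0)$, where $|y-\lambda|\le\delta$ and $b(y)=0$. By time $u_*$ it visits a point with $J\ge d$, and then a point $(\tilde y,0)$ with $|\tilde y|\ge d$ and $b(\tilde y)\le-d|\tilde y|$.*

*Proof.* Choose $\delta$ so that every such $y$ has positive coordinates and satisfies (4) and the third condition in (5). These $y$ form a compact set, on which $u_y$ is continuous.

Since $b(\lambda)=0$, equation (3) gives

$$\frac{d}{d\tau}b(x)=h(x). \tag{6}$$

Hence $b(x)$, and therefore $J$, is positive immediately after time zero. Until $J$ returns to zero, $T$ is constant and

$$f_y(\tau)-\kappa_+J\le J'\le f_y(\tau)-\kappa_-J.$$

The lower bound shows that $J>0$ on $(0,u_y]$, with $J(u_y)$ bounded below by a positive constant. The upper bound shows that $J$ returns to zero at a time $u_e\le u_*$. Since $|J'|$ is bounded on this interval, $u_e-u_y$ is bounded below by a positive constant. By (4) and compactness, so is $-b(x(u_e))=-f_y(u_e)$. Finally, $e^{-w_1u_*}|y|\le|x(u_e)|\le|y|$. None of these bounds involves $U_s$. ∎

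### C. The remainder causes a long stall

We show that

$$\mathcal K=\{(x,0):x\in\mathbb R_+^3\setminus\{0\},\ b(x)\le-d|x|\}$$

is a trap for small $U_s$. Start within $\epsilon$ of a point of $\mathcal K$ of norm one. While $J>0$, we have $x_i'=-w_ix_i$ and $J'\le b(x)$. So for small $\epsilon$, independent of $U_s$, the path reaches $J=0$ within time $2\epsilon/d$, at a point with $|x|\le2$ and $D_0:=-b(x)\ge d/2$.

Restart the clock there. As long as $D=-b(x)$ is positive, $J=0$ and $T'=D/U_s$. Put $\tau=\sqrt{U_s}\,\sigma$ and $\hat x=\sqrt{U_s}\,x$. By (3) and (6),

$$
\frac{d\hat x_i}{d\sigma}=\lambda_iD-\sqrt{U_s}\,w_i\hat x_i,\qquad \frac{dD}{d\sigma}=-h(\hat x).
$$

Let $\omega=\sqrt{h(\lambda)}$. As $U_s\to0$, the solution of this linear system converges to

$$D=D_0\cos\omega\sigma,\qquad \hat x=(D_0/\omega)\,\lambda\sin\omega\sigma,$$

uniformly on bounded intervals and over the starting points. Therefore $D$ has a first zero near $\sigma=\pi/(2\omega)$, at which

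$$x=\frac{D_0}{\omega\sqrt{U_s}}\,(\lambda+o(1)),\qquad b(x)=0.$$

For small $U_s$, Lemma 5 applies after scaling. The path visits a point with $J\ge d^2/(2\omega\sqrt{U_s})$, and then a point of $\mathcal K$ with at least that norm. This bound exceeds 2 for small $U_s$, and Proposition 4(a) completes the proof. ∎

## VII. Proof of Theorem 2

The idea is to prescribe how the cohort of peers gathered in a stall affects $J$ as the cohort ages on the clock (2). At age 40 it creates a deep deficit, which causes a much longer stall. At an earlier age it creates a shallow deficit, which a fast seed covers. A slow seed does not cover it, so a comparatively short stall occurs. The peers gathered in that stall then carry the network across the deep deficit.

### A. Construction

Let $B$ be sufficiently large in terms of $R$, and put

$$M=B^4,\qquad \eta=B^{-2},\qquad e^\kappa=B^{1/48}.$$

Each class will have weight $w_i=\kappa+j_i$, for distinct positive integers $j_i$, and either $\theta_i=0$ or $\theta_i=w_i/\kappa>1$. These values are obtained by choosing $\gamma_i$. Then $\ell=\kappa J$ in (3). For $\xi=(x,J)$, define

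$$
g_i(u)=\frac{(\theta_i-1)w_i}{j_i}(1-e^{-j_iu}),\qquad H=U_s+\sum_i\lambda_ig_i,\qquad z_\xi=J+\sum_ix_ig_i.
$$

Given a fluid path, let $\nu(du)=e^{\kappa u}dT(u)$ and $z=z_{\xi(0)}$. Integrating (3) gives, for $\tau,v\ge0$,

$$e^{\kappa\tau}z_{\xi(\tau)}(v)=z(\tau+v)+\int_0^\tau H(\tau+v-u)\,\nu(du). \tag{7}$$

Taking $v=0$ gives

$$e^{\kappa\tau}J(\tau)=z(\tau)+\int_0^\tau H(\tau-u)\,\nu(du)\ge0, \tag{8}$$

with equality to zero on the support of $\nu$. The measure $\nu$ has no atoms.

Let $F$ be the continuous function given by the following table, and linear in the gaps.

| $u$ | $[0,4]$ | $[5,8]$ | $[10,23]$ | $[24,36]$ | $[37,43]$ | $[44,\infty)$ |
|---|---|---|---|---|---|---|
| $F(u)$ | $0$ | $M$ | $M^2$ | $-2$ | $B((u-40)^2-1)$ | $0$ |

Since $F(0)=0$, the Weierstrass theorem in the variable $e^{-u}$ gives a finite sum $\sum_{j\ge1}c_j(1-e^{-ju})$ within $\eta/2$ of $F$ on $[0,\infty)$. For each $c_j\ne0$, create a class of weight $\kappa+j$, generous if $c_j>0$ and stingy otherwise. Choose its arrival rate so that its term in $H$ is $c_j(1-e^{-ju})$.

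Add one *spare* class, with $\theta=0$, weight $w=\kappa+j_0$ and arrival rate $4\kappa/w$. Its term in $H$ is $-(4\kappa/j_0)(1-e^{-j_0u})$. Taking $j_0$ large gives

$$|H-(U_s+F)|\le\eta.$$

If the spare class is instead given $\theta=w/\kappa$, its term becomes $4(1-e^{-j_0u})$.

### B. Proof of transience

Dividing the arrival rates by $r$ gives the same fluid paths as multiplying $U_s$ by $r$, after rescaling $T$. So for (a) and (c) it suffices to treat the case

$$|H-H_0|\le\eta,\qquad H_0=\Gamma+F,$$

where $\Gamma$ is nondecreasing, $1\le\Gamma\le R$, and $\Gamma(1)\ge3$. Indeed, we take either $\Gamma=U_s$ or $\Gamma(u)=1+4(1-e^{-j_0u})$. Note that $H_0\ge1$ outside $(39,41)$.

Let $\mathcal K$ consist of the $\xi\in\mathbb R_+^{m+1}$ for which some finite measure $\rho$ on $[11/2,7]$, of mass $|\rho|>0$, satisfies

$$\Big|z_\xi(\tau)-\int H_0(\tau+a)\,\rho(da)\Big|\le|\rho|/4\qquad\text{for all }\tau\ge0. \tag{9}$$

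This set is nonempty: if $x_i=\lambda_ie^{-6j_i}$ and $J=H(6)$, then $z_\xi(\tau)=H(\tau+6)$.

The functions $1,g_1,\dots,g_m$ are linearly independent, so $\|\xi\|=\sup_{\tau\ge0}|z_\xi(\tau)|$ is a norm. Under (9),

$$M^2|\rho|\le\|\xi\|\le2M^2|\rho|, \tag{10}$$

where the lower bound comes from $\tau=5$.

Scale so that $|\rho|=1$, and consider a fluid path starting within $1/4$ of $\xi$. Its function $z$ satisfies (9) with error $1/2$. Let $\bar a$ and $v\le9/16$ be the mean and variance of $\rho$, and put $c=40-\bar a$.

If $\tau+[11/2,7]$ meets $[39,41]$, then it lies inside $[37,43]$, and

$$z(\tau)=B\big((\tau-c)^2+v-1\big)+e(\tau),\qquad \tfrac12\le e(\tau)\le R+\tfrac12. \tag{11}$$

This case includes all $\tau$ with $|\tau-c|\le1$. In the other case $z(\tau)\ge1/2$. Hence $z(\tau)\ge1/2$ whenever $|\tau-c|\ge1$.

The first support point of $\nu$ must be a zero of $z$, so $\nu[0,c-1]=0$. Since $H>0$ on $[0,7]$, equation (8) also gives $\nu[c+1,c+6]=0$. Let $S=\nu[0,c+6]$. Applying (8) at $c$, and at the last support point before $c+6$, gives

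$$(R+1)S\ge\tfrac7{16}B-R-1,\qquad (1-\eta)S\le B.$$

Thus $S\ge B/(4R)$ and $\eta S\le1$.

The function $H_0$ is positive and nondecreasing on $[0,2]$. So for $\tau\in[c+\frac12,c+1]$, equations (8) and (11) give

$$e^{\kappa\tau}J(\tau)-e^{\kappa c}J(c)\ge z(\tau)-z(c)-2\eta S\ge B/4-R-2>0.$$

All the mass $S$ therefore lies in $[c-1,c+\frac12]$.

Now apply (7) at time $\tau_1=c+6\le41$. The ages $\tau_1-u$ of this mass lie in $[11/2,7]$. Also $|z|\le R+\frac12$ on $[\tau_1,\infty)$, because $\tau_1+11/2>44$. Since $R+\frac12+\eta S\le S/4$, the point $\xi(\tau_1)$ satisfies (9) with a measure of mass

$$e^{-\kappa\tau_1}S\ge B^{7/48}/(4R)\ge4.$$

By (10), $\mathcal K$ is a trap. Proposition 4(a) proves (a) and (c).

### C. Proof of positive recurrence

Let $U_s=1$, and take any fluid path on $[0,\infty)$. Write

$$S(\tau)=\nu[0,\tau],\qquad \nu_\sigma[a,a']=\nu[\sigma-a',\sigma-a],\qquad Z=\sup|z|,$$

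with $S=0$ at negative arguments. Fix a support point $\tau$ of $\nu$, and put $E=Z+\eta S(\tau)$ and $E'=E+BS(\tau)$. For $0\le\sigma\le\tau$, define

$$I(\sigma)=\int_0^\sigma\big(1+F(\sigma-u)\big)\,\nu(du).$$

By (8), $I(\sigma)\ge-E$ always, and $I(\sigma)\le E$ at support points. Since $1+F\ge-B$, every support point $\sigma\le\tau$ satisfies

$$\nu_\sigma[5,23]\le E'/M,\qquad \nu_\sigma[10,23]\le E'/M^2. \tag{12}$$

We claim that $y=\nu_\tau[39,41]$ satisfies

$$y\le S(\tau-54)+E+10BE'/M. \tag{13}$$

If some support point $\sigma$ has $\tau-\sigma\in[18,34]$, then $y\le\nu_\sigma[5,23]$, and (13) follows from (12).

Otherwise $\nu_\tau[18,34]=0$. We may assume $y>0$, so some support point $\sigma$ has $\tau-\sigma\in[39,41]$. Then (12) gives

$$\nu_\tau[46,54]\le\nu_\sigma[5,15]\le E'/M,\qquad \nu_\tau[10,18]\le E'/M^2.$$

The kernel $1+F$ is at most $M+1$ on $[0,8]$, equals $-1$ on $[24,36]$, is at most $8B+1$ on $[36,44]$, and equals $1$ afterwards. Hence

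$$-E\le I(\tau-10)\le(M+1)\frac{E'}{M^2}-y+(8B+1)\frac{E'}{M}+S(\tau-54).$$

This proves (13).

Next, $I(\tau)\le E$ gives $S(\tau)\le E+2S(\tau-23)+By$. Substituting (13) and the values of $M$ and $\eta$ yields

$$S(\tau)\le2S(\tau-23)+BS(\tau-54)+(B+2)Z+12S(\tau)/B.$$

For $B\ge24$, therefore,

$$S(\tau)\le4S(\tau-23)+2BS(\tau-54)+2(B+2)Z. \tag{14}$$

The right side is nondecreasing, and $S$ increases only on the support of $\nu$. So (14) holds for every $\tau\ge0$.

For large $B$ we have $4B^{-23/50}+2B^{-4/50}\le\frac12$. Induction over intervals of length 23 then gives

$$S(\tau)\le4(B+2)Z\,B^{\tau/50}.$$

Because $e^\kappa=B^{1/48}$, it follows that $T(\infty)=\int e^{-\kappa u}\nu(du)<\infty$. By (3), $x$ and $J$ tend to zero, so Proposition 4(b) gives stability.

If instead $U_s$ is large enough that $H\ge1$, then (8) gives $S\le Z$, and the same conclusion follows. This proves (b). ∎

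## VIII. Proof of Theorem 3

On an interval where $J=0$, equation (3) is the linear system $x'=\mathbf Ax$, with $(\mathbf Ax)_i=-\lambda_ib(x)/U_s-w_ix_i$. Its characteristic polynomial is

$$\det(sI-\mathbf A)=\big(1-L(s)/U_s\big)\prod_i(s+w_i). \tag{15}$$

### A. Proof of transience when $U_s<U^*$

A class with $\theta_i=1$ contributes the eigenvalue $-w_i$. To count the other eigenvalues, omit these classes, renumber the rest as $1,\dots,m'$, and put $a_i=\lambda_i(\theta_i-1)$, $a_0=U_s$ and $w_0=\infty$.

By hypothesis, the sequence $a_0,\dots,a_{m'}$ has at most two sign changes. Whenever $a_{i-1}a_i>0$, the function $U_s-L$ has opposite signs near the two ends of $(-w_{i-1},-w_i)$. So at least $m'-2$ of its $m'$ zeros are negative.

Choose $s_0\ge0$ with $L(s_0)>U_s$. The number of zeros in $(s_0,\infty)$, counted with multiplicity, is odd and at most two. There is thus exactly one, say $s^*$. At most one zero remains, and it must be real and less than $s_0$. Hence $s^*>0$ is a simple, strictly dominant eigenvalue of $\mathbf A$. With all classes restored, its eigenvector is $v_i=\lambda_i/(w_i+s^*)$, and $b(v)=-U_s<0$.

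For small $\delta$, let $\mathcal K=\{r(v+e,0):r>0,\ |e|\le\delta\}$. A fluid path starting within $O(\delta)$ of $(v,0)$ reaches $J=0$ in time $O(\delta)$, at $x=v+O(\delta)$. The linear solution from that point is $e^{s^*\tau}(v+O(\delta))$, uniformly in $\tau\ge0$. So $b$ remains negative, and the fluid path follows the linear solution. Its norm tends to infinity and its direction tends to that of $v$, uniformly over the starting points. Therefore $\mathcal K$ is a trap.

### B. Proof of positive recurrence when $U_s>U^*$

We first show that $\{J>0\}$ has no component $(\alpha,\beta)$ with $0<\alpha<\beta<\infty$. Suppose it does, and let $f=f_{x(\alpha)}$. Then $b(x(\alpha+u))=f(u)$ for $0\le u\le\beta-\alpha$.

If $f(0)>0$, the inequality $J'\ge b(x)-\kappa_+J$, applied just before $\alpha$, would give $J(\alpha)>0$. So $f(0)\le0$. Since $J$ leaves zero, $f(0)=0$ and $f$ is positive immediately to the right of zero. Since $J$ returns to zero, $f$ later takes a negative value.

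By hypothesis, the coefficients of $f$ have at most two sign changes. So $f$ has exactly two real zeros, both simple, and is negative near both $-\infty$ and $+\infty$. Its first and last nonzero coefficients are thus negative, and some coefficient between them is positive. This contradicts the hypothesis.

Consequently, either $J>0$ at all large times or $J=0$ at all large times. In the first case $T$ is eventually constant, and (3) gives $\xi\to0$.

In the second case each $x_i$ is eventually a nonnegative exponential polynomial whose exponents are eigenvalues of $\mathbf A$. Unless it vanishes identically, one of its exponents of largest real part is real. Otherwise its leading part would have as a factor a nonzero trigonometric polynomial of mean zero, whose lower limit is negative. By (15), all real eigenvalues are negative, so $x\to0$. Proposition 4(b) completes the proof. ∎

## IX. Extension to Perturbed Parameters

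The exact relations among the parameters in Sections VI and VII are not essential. Fix one of those networks and one of the seed rates treated there. Its stability or transience persists under sufficiently small changes of all finite parameters.

Indeed, by compactness, on a fixed interval every perturbed fluid path of initial norm one is uniformly close to an unperturbed one. Given a trap, iterate Definition 2 until the growth factor is 8. The points within relative distance $\epsilon/4$ of the trap, with $\epsilon\le1$, then form a trap for the perturbed model. If instead all unperturbed paths tend to zero, compactness gives a fixed time within which each falls to a quarter of its norm. Every perturbed path then halves its norm within that time, and so tends to zero.

## X. Conclusion

With empty arrivals and distinct contact weights, the one-club test extends to every network in which no generous class lies between two stingy ones, apart from the untreated case $U_s=U^*$. For every triple of classes in the excluded pattern, the test fails at some arrival and seed rates. In general there is no single seed rate that separates transience from stability.

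The network of Theorem 2 is obtained by polynomial approximation and has very many classes. The least number of classes for which a faster seed can destroy stability remains open. By Theorem 3, it is at least three.

## XI. Appendix: Proof of Proposition 4

Constants may depend on the network, but not on the initial state or its size $n$. The process is nonexplosive, since each peer takes part in at most $K+2$ transitions of its own.

For a piece $k$, let $V$ be the number of young peers and $P$ the total number of pieces they lack, so $V\le P\le KV$. A state is *aligned* (with $k$) if $P\le N^{7/8}$. Put $\Xi=(X,\hat J)$. There is $a>0$ such that $|\Xi|\le N/a$ always, and $|\Xi|\ge aN$ in large aligned states.

**Lemma 6.** *Start from any state with $n$ peers. With probability tending to one, uniformly as $n\to\infty$, the process reaches by time $n$ a state that either has $N\le n/4$, or is aligned and has $N\le Cn$.*

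*Proof.* For $K=1$ every state is aligned, so let $K\ge2$. Let $N_S$ count the peers whose collection is $S$, and let $D$ be the total download rate. Each peer downloads at most $K$ pieces, so $\mathbb E\int_0^nD\,dt=O(n)$. Of two peers with different collections, at least one can help the other. Hence

$$D\ge cN_S(N-N_S)/N. \tag{16}$$

For $|S|\le K-2$, put

$$Z_S=\sum_{j\notin S}N_{S\cup\{j\}},\qquad p=\lceil\sqrt n\rceil,\qquad g=N_S(p-Z_S)^+.$$

Increases of $N_S$ contribute at most $Cp(1+D)$ to the drift $Qg$. Peers counted by $Z_S$ are not peer seeds and cannot be helped by peers holding $S$. So $Z_S$ decreases at rate at most $CZ_S(1+N-N_S)/N$. Such a decrease raises $g$ by $N_S\mathbf 1\{Z_S\le p\}$, which by (16) again contributes at most $Cp(1+D)$. The fixed seed serves peers holding $S$ at rate at least $cN_S/N$, and each such upload lowers $g$ by at least $N_S$ if $Z_S<p$. Therefore

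$$Qg\le Cp(1+D)-c\,(N_S^2/N)\mathbf 1\{Z_S<p\}.$$

Dynkin's formula gives

$$\mathbb E\int_0^n(N_S^2/N)\mathbf 1\{Z_S<p\}\,dt=O(pn). \tag{17}$$

Put $q=n^{6/7}/(K2^K)$, and suppose $P>n^{6/7}$ for every choice of $k$. Then either two collections have at least $q$ holders each, or one collection of size at most $K-2$ does. For large $n$, one of the following therefore holds:

- $N_S(N-N_S)\ge qp$ for some $S$;
- $N_S\ge q$ and $Z_S<p$ for some $S$ with $|S|\le K-2$.

By (16) and (17), the expected time in $[0,n]$ spent in such states with $N\le Cn$ is

$$O\big(n^2/(qp)+pn^2/q^2\big)=o(n).$$

With probability tending to one, $N\le Cn$ throughout $[0,n]$, and so $P\le n^{6/7}$ at some time for some $k$. If $N>n/4$ at that time, the state is aligned. ∎

**Lemma 7.** *Fix $\tau_0,\epsilon>0$, and start from an aligned state with $n$ peers, where $n$ is large. With probability $1-O(n^{-1/2})$, all of the following hold.*

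*(i) The clock (2) reaches $\tau_0$ by time $C_1n$.*

*(ii) Until then, $N\ge c_1n$ and $P\le n^{7/8}+O(n^{3/4})$.*

*(iii) On the clock (2), $\Xi$ stays within $\epsilon n$ of some fluid path on $[0,\tau_0]$.*

*Proof.* By Gronwall's inequality, choose $C_1,c_1>0$ so that fluid paths with $a\le|\xi(0)|\le1/a$ satisfy $T\le C_1/2$ and $|\xi|\ge2c_1/a$ up to time $\tau_0$. Let $\zeta$ be the first time that $\tau(t)=\tau_0$, or $t=C_1n$, or $N\le c_1n$, or $P\ge2n^{7/8}$.

There are finitely many kinds of transition, and each has expected count $O(n)$ on $[0,C_1n]$. By Doob's inequality, with probability $1-O(n^{-1/2})$ every count stays within $n^{3/4}$ of its compensator. We work on this event, up to time $\zeta$.

*Young peers.* At least half of the peers are not young, and each of these can help every young peer. So each young peer downloads at rate at least some $c>0$. Each such download reduces $P$, and only arrivals increase it. Thus, for $s<t$,

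$$P_t-P_s\le\int_s^t(C-cP_r/K)\,dr+O(n^{3/4}).$$

Apply this from the last time that $P\le CK/c$, or from time zero if there is none. We obtain $P\le n^{7/8}+O(n^{3/4})$.

Let $V^*$ count the young peers holding piece $k$. The number of downloads of piece $k$ by young peers is at most $w_1\int V\,d\tau+O(n^{3/4})=O(n^{7/8})$. So $O(n^{7/8})$ peers are ever counted by $V^*$, and together they make $O(n^{7/8})$ downloads. Comparison with the compensator of these downloads gives

$$\int_0^\zeta V^*\,dt=O(n^{7/8}).$$

*Approximate equations.* Class $i$ one-club peers obtain piece $k$ at rate $w_i$ on the clock (2), and young ones at no greater rate. Hence

$$X_i(t)=X_i(0)+\lambda_it-\int_0^tw_iX_i\,d\tau+O(n^{7/8}). \tag{18}$$

Completions add $\int\sum_i\theta_iw_iX_i\,d\tau+O(n^{7/8})$ to $\hat J$. Departures subtract $\int\sum_i\mu_iY_i\,dt+O(n^{3/4})$. Moreover, $G\,dt=W\,d\tau$, where

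$$G=U_s+\sum_i\mu_iY_i+O(V^*),\qquad W=\sum_iw_i(X_i+Y_i)+O(V^*).$$

Combining these facts gives

$$\hat J(t)=\psi(t)+U_st+O(n^{7/8}),\qquad \psi(t)=\hat J(0)+\int_0^t\Big(b(X)-\sum_iw_iY_i\Big)d\tau. \tag{19}$$

Note that $\kappa_-\hat J\le\sum_iw_iY_i\le\kappa_+\hat J$.

There are $O(n)$ departures, so $\int_0^\zeta\hat J\,dt=O(n)$. Every time interval of length $\sqrt n$ therefore contains a point with $\hat J=O(\sqrt n)$. Using this in (19) for the upper bound, and $\hat J\ge0$ for the lower bound, we get

$$U_st=\sup_{s\le t}(-\psi(s))^++O(n^{7/8}). \tag{20}$$

*Passage to the limit.* Suppose the conclusions failed along a sequence of such sample paths with $n\to\infty$. Since $N=O(n)$, the integrals in (18) and (19), divided by $n$, are uniformly Lipschitz functions of $\tau$. By (18)–(20), so are $t/n$ and $\Xi/n$, up to errors tending uniformly to zero.

Along a subsequence, $\tau(\zeta)\to\tau_*$, and these functions converge uniformly to a solution $(T,\xi)$ of (3) on $[0,\tau_*]$. By (20), $T$ increases only when $J=0$, so $\xi$ is a fluid path. The choice of $C_1$ and $c_1$, together with the bound on $P$, excludes every cause of stopping except $\tau(\zeta)=\tau_0$. So the conclusions hold along the subsequence, a contradiction. ∎

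*Proof of Proposition 4(a).* By iterating Definition 2, we may use the norm $|\cdot|$, take $\epsilon\le1$, and replace the factor 2 by any large constant. Call a state *good* if it is aligned and $|\Xi-\xi|\le\epsilon|\xi|/2$ for some $\xi\in\mathcal K$.

Arbitrarily large good states are reachable from the empty state. The first peer obtains $K-1$ pieces from the fixed seed, later arrivals copy those pieces, and the fixed seed then completes as many of these peers as needed. If no class dwells, then $\hat J\equiv0$ and $b<0$ on nonzero $x\ge0$. In that case a fluid path has nonincreasing norm while $J>0$, and $J$ stays at zero once there, so the trap contains points with $J=0$.

Start from a good state with $n$ peers, and apply Lemma 7 with a small tolerance. With probability $1-O(n^{-1/2})$, the process reaches a good state with at least $2n$ peers within time $C_1n$, and $N\ge c_1n$ meanwhile. Alignment is preserved because $n^{7/8}+O(n^{3/4})\le(2n)^{7/8}$.

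Repeat this using the strong Markov property. The failure probabilities sum to less than one if the initial $n$ is large. If no stage fails, the stage sizes grow at least geometrically, and so $\liminf N_t/t>0$. This proves transience. Under the additional hypothesis, Lemma 7 also gives a time after the start of each stage at which a fixed positive fraction of the peers are peer seeds. ∎

*Proof of Proposition 4(b).* For every $\epsilon>0$ there is $\tau_0$ such that each fluid path on $[0,\tau_0]$ has $\min|\xi|\le\epsilon|\xi(0)|$. Otherwise compactness would give a path on $[0,\infty)$ bounded away from zero.

By Lemmas 6 and 7, from any state with $n$ peers the population therefore falls to $n/4$ by time $C_2n$, with probability tending uniformly to one. Let $\sigma$ be the minimum of that hitting time and $C_2n$. Up to time $\sigma$, the population is at most $n$ plus a Poisson variable of mean $O(n)$. Using the Cauchy–Schwarz inequality on the failure event, we get, for $n\ge n_0$,

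$$\mathbb E N_\sigma^2\le n^2/2,\qquad \mathbb E\int_0^\sigma(1+N_t)\,dt\le C_3n^2.$$

By iteration, the expected integral of $1+N_t$ until the process enters the finite set $\{N<n_0\}$ is at most $2C_3n^2$. The empty state is reachable from every state of that set. So the expected integral of $1+N_t$ over a return cycle of the empty state is finite, which proves stability. ∎
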